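# On a Short Proof of the Mean-Square Performance of the Constrained LMS Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—For independent Gaussian inputs, Arablouei, Doğançay, and Werner gave a stable step-size range for the constrained least mean-square algorithm, together with formulas for its transient and steady-state mean-square deviation and its misadjustment. We give a short, self-contained proof of all these results. One covariance calculation produces the transient formula. One two-line matrix identity then yields both the stability and the steady state, with no modal decomposition and no equation to solve. The proof covers a step-size range containing the original one and gives the steady-state values in closed form.

*Index Terms*—Constrained least mean-square; Lyapunov matrix; mean-square deviation; mean-square stability; misadjustment.

## I. Introduction

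IN beamforming, linear-phase system identification, and related problems, the coefficients of an adaptive filter have to obey known linear equations. The constrained least mean-square (CLMS) algorithm of Frost [1] meets this requirement by following each stochastic gradient step with a projection onto the feasible set.

Convergence in the mean and bounds on the misadjustment were obtained in [1]. The exact misadjustment was found in [2] and [3] in the setting of beamforming. The general algorithm, with a reference signal, was analyzed in [4], whose main result has four parts:

1. The algorithm converges in the mean-square sense for every step-size in the range (10) below.
2. Its mean-square deviation (MSD) at each iteration is given by (17) and evolves according to (18).
3. Its steady-state MSD is given by the first equality in (21).
4. Its misadjustment is given by (22), which agrees with the expression (23) of [2] and [3].

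The derivation in [4] uses two variance relations, one for stability and one for the MSD. Each needs fourth-moment expansions, and the second leads to an $L^2\times L^2$ matrix $\mathbf F$, where $L$ is the filter order. The invertibility of $\mathbf I_{L^2}-\mathbf F$ and the equality of (22) and (23) are used or stated there without proof.

The other known route is the modal analysis of the unconstrained LMS algorithm. One rotates to the eigenbasis of the input covariance and extracts a recursion for the modal variances, whose matrix is diagonal plus rank one. The eigenvalues of this matrix are located through its characteristic equation [5], [6] or a theorem of Gantmacher [7]. The fixed point is then found in a separate calculation. Streamlined versions appear in [8] and [9]. The shortest that we know is [9], which locates the eigenvalues by a definiteness test. To reach the result of [4] in this way, one must also convert the constrained filter into an unconstrained one, as in [10]. The statements about $\mathbf F$ further require control of the off-diagonal entries that the modal recursion discards.

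In this letter, we replace these steps by the single identity (11). It shows that one explicit matrix $\mathbf W$ is both a Lyapunov matrix for the second-moment recursion and, up to a scalar, its fixed point. The ingredients have precedents. The recursion is the constrained form of a standard one [2], [3], [8]. The matrix $\mathbf W$ is the counterpart of the known steady-state covariance of the LMS algorithm [6], [9]. Proving stability through a map that preserves the semidefinite order is classical [11], and this order is applied to stochastic gradient descent in [12]. Our contribution is to let $\mathbf W$ serve both purposes, so that stability, invertibility, and the steady-state formulas all come from one computation. The proof uses no result from the cited works.

## II. Algorithm

The input $\mathbf x_n\in\mathbb R^{L}$ and the output $y_n\in\mathbb R$ of an unknown system $\mathbf h\in\mathbb R^L$ satisfy

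$$y_n=\mathbf x_n^\top\mathbf h+v_n \tag{1}$$

where $v_n$ is noise. A coefficient vector $\mathbf w$ is called feasible if

$$\mathbf C^\top\mathbf w=\mathbf f \tag{2}$$

where $\mathbf C\in\mathbb R^{L\times K}$ has rank $K$, $1\le K<L$, and $\mathbf f\in\mathbb R^K$. With step-size $\mu>0$, the CLMS iteration is

$$\mathbf w_n=\mathbf P(\mathbf w_{n-1}+\mu\epsilon_n\mathbf x_n)+\mathbf q,\qquad \epsilon_n=y_n-\mathbf w_{n-1}^\top\mathbf x_n. \tag{3}$$

Here, $\mathbf P=\mathbf I_L-\mathbf C(\mathbf C^\top\mathbf C)^{-1}\mathbf C^\top$ is the orthogonal projector onto the null space of $\mathbf C^\top$, and $\mathbf q=\mathbf C(\mathbf C^\top\mathbf C)^{-1}\mathbf f$.

As in [4], the initial vector $\mathbf w_0$ is feasible. It may be fixed, or random with finite second moments and independent of the data. Every $\mathbf w_n$ is then feasible, and $\mathbf P\mathbf w_n+\mathbf q=\mathbf w_n$.

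## III. Analysis

We work under the assumptions of [4]:

*A1*: The vectors $\mathbf x_n$ are independent, zero-mean, and Gaussian, with a common positive-definite covariance matrix $\mathbf R$.

*A2*: The scalars $v_n$ are independent, zero-mean, and Gaussian, with variance $\eta\ge0$, and are independent of the inputs.

The optimal feasible filter is

$$\mathbf g=\mathbf h+\mathbf R^{-1}\mathbf C(\mathbf C^\top\mathbf R^{-1}\mathbf C)^{-1}(\mathbf f-\mathbf C^\top\mathbf h).$$

Write

$$\mathbf d_n=\mathbf w_n-\mathbf g,\qquad \mathbf e=\mathbf h-\mathbf g,\qquad \sigma^2=\mathbf e^\top\mathbf R\mathbf e+\eta,\qquad \mathbf Z=\mathbf P\mathbf R\mathbf P.$$

Since $\mathbf g$ is feasible, $\mathbf P\mathbf d_n=\mathbf d_n$. Since $\mathbf R\mathbf e$ lies in the range of $\mathbf C$, we have $\mathbf P\mathbf R\mathbf e=\mathbf 0$. With $\mathbf u_n=\mathbf P\mathbf x_n$, (3) reads

$$\mathbf d_n=\mathbf d_{n-1}+\mu\epsilon_n\mathbf u_n,\qquad \epsilon_n=\mathbf x_n^\top(\mathbf e-\mathbf d_{n-1})+v_n. \tag{4}$$

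Condition on $\mathbf d_{n-1}=\mathbf d$. Then $\epsilon_n$ and $\mathbf u_n$ are zero-mean and jointly Gaussian, $\mathbf u_n$ has covariance $\mathbf Z$, and

$$\mathbf c:=E[\epsilon_n\mathbf u_n]=-\mathbf P\mathbf R\mathbf d,\qquad J:=E[\epsilon_n^2]=\sigma^2+\mathbf d^\top\mathbf R\mathbf d. \tag{5}$$

The covariance of their product is

$$\operatorname{cov}\{\epsilon_n\mathbf u_n\}=\mathbf c\mathbf c^\top+J\mathbf Z. \tag{6}$$

This is a case of Isserlis' formula [13] and can be checked directly. It is trivial if $J=0$. Otherwise, $\mathbf u_n-\epsilon_n\mathbf c/J$ is uncorrelated with $\epsilon_n$, hence independent of it, and has covariance $\mathbf Z-\mathbf c\mathbf c^\top/J$. As $E[\epsilon_n^4]=3J^2$, we get $E[\epsilon_n^2\mathbf u_n\mathbf u_n^\top]=3\mathbf c\mathbf c^\top+J\mathbf Z-\mathbf c\mathbf c^\top$. Subtracting $\mathbf c\mathbf c^\top$ gives (6).

Thus, $\mathbf d_n$ has conditional mean $\mathbf d+\mu\mathbf c=\mathbf P(\mathbf I_L-\mu\mathbf R)\mathbf d$ and conditional covariance $\mu^2(\mathbf c\mathbf c^\top+J\mathbf Z)$. Averaging over $\mathbf d$ shows that $\mathbf D_n=E[\mathbf d_n\mathbf d_n^\top]$ obeys

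$$\mathbf D_n=\mathcal G(\mathbf D_{n-1})+\mu^2\sigma^2\mathbf Z \tag{7}$$

where

$$\mathcal G(\mathbf X)=\mathbf A\mathbf X\mathbf A^\top+\mathbf B\mathbf X\mathbf B^\top+\mu^2\operatorname{tr}\{\mathbf R\mathbf X\}\mathbf Z, \tag{8}$$

$$\mathbf A=\mathbf P(\mathbf I_L-\mu\mathbf R),\qquad \mathbf B=\mu\mathbf P\mathbf R.$$

We regard $\mathcal G$ as a linear map on all complex $L\times L$ matrices. Each term of (8) takes Hermitian nonnegative-definite matrices to matrices of the same kind. Therefore, $\mathcal G$ preserves the semidefinite order $\preceq$.

### A. Mean-square stability

The matrix $\mathbf Z$ is positive-definite on the range of $\mathbf P$ and vanishes on its orthogonal complement. Let $\lambda_1,\ldots,\lambda_{L-K}$ be its nonzero eigenvalues and $\lambda_{\max}$ the largest of them. From here on, except in Section III-B, suppose that

$$\mu\lambda_{\max}<1\quad\text{and}\quad \gamma:=\sum_{i=1}^{L-K}\frac{\mu\lambda_i}{1-\mu\lambda_i}<2. \tag{9}$$

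This holds throughout the range given in [4], namely

$$0<\mu<\frac{2}{2\lambda_{\max}+\operatorname{tr}\{\mathbf Z\}}, \tag{10}$$

because (10) implies $\mu\lambda_{\max}<1$ and $\gamma\le\mu\operatorname{tr}\{\mathbf Z\}/(1-\mu\lambda_{\max})<2$.

Define

$$\mathbf W=(\mathbf I_L-\mu\mathbf Z)^{-1}\mathbf P.$$

Like $\mathbf Z$, this matrix is symmetric, is positive-definite on the range of $\mathbf P$, and vanishes on the complement. It commutes with $\mathbf Z$, and $\mu\operatorname{tr}\{\mathbf R\mathbf W\}=\mu\operatorname{tr}\{\mathbf Z\mathbf W\}=\gamma$. Since $\mathbf A\mathbf P=(\mathbf I_L-\mu\mathbf Z)\mathbf P$ and $\mathbf B\mathbf P=\mu\mathbf Z$, we have

$$\begin{aligned}\mathcal G(\mathbf W)&=\left[(\mathbf I_L-\mu\mathbf Z)^2+\mu^2\mathbf Z^2\right]\mathbf W+\mu\gamma\mathbf Z\\ &=\mathbf W-2\mu\mathbf Z(\mathbf I_L-\mu\mathbf Z)\mathbf W+\mu\gamma\mathbf Z,\end{aligned}$$

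that is,

$$\boxed{\mathcal G(\mathbf W)=\mathbf W-\mu(2-\gamma)\mathbf Z.} \tag{11}$$

We read this identity in two ways.

First, it says that $\mathcal G$ contracts. As $\gamma<2$ and $\mathbf Z$ dominates a positive multiple of $\mathbf W$, (11) gives $\mathcal G(\mathbf W)\preceq\rho\mathbf W$ for some $0<\rho<1$. For any Hermitian $\mathbf X$, (8) shows that $\mathcal G(\mathbf X)=\mathbf P\mathcal G(\mathbf X)\mathbf P$. Hence, $-\beta\mathbf W\preceq\mathcal G(\mathbf X)\preceq\beta\mathbf W$ for some $\beta>0$. Applying $\mathcal G$ a further $n$ times gives

$$-\beta\rho^n\mathbf W\preceq\mathcal G^{n+1}(\mathbf X)\preceq\beta\rho^n\mathbf W. \tag{12}$$

Every matrix is a complex linear combination of two Hermitian matrices, so $\mathcal G^n\to0$ geometrically.

Second, it says that

$$\mathbf D_\infty=\frac{\mu\sigma^2}{2-\gamma}\mathbf W \tag{13}$$

is a fixed point of (7). Consequently, $\mathbf D_n-\mathbf D_\infty=\mathcal G^n(\mathbf D_0-\mathbf D_\infty)\to\mathbf 0$. The CLMS algorithm therefore converges in the mean-square sense under (9), and in particular under (10). This proves part 1.

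### B. Instantaneous MSD

Here, $\mu$ is arbitrary. Let $\operatorname{vec}\{\cdot\}$ denote column stacking and $\otimes$ the Kronecker product. For $\mathbf s=\operatorname{vec}\{\mathbf S\}$, write $\|\mathbf d\|_{\mathbf s}^2=\mathbf d^\top\mathbf S\mathbf d$, so that $E[\|\mathbf d_n\|_{\mathbf s}^2]=\operatorname{vec}^\top\{\mathbf D_n\}\mathbf s$. The MSD corresponds to $\mathbf s=\mathbf j:=\operatorname{vec}\{\mathbf I_L\}$.

The matrix used in [4] is

$$\mathbf F=(\mathbf I_L-\mu\mathbf R)\mathbf P\otimes(\mathbf I_L-\mu\mathbf R)\mathbf P+\mu^2(\mathbf R\mathbf P\otimes\mathbf R\mathbf P)+\mu^2\operatorname{vec}\{\mathbf R\}\operatorname{vec}^\top\{\mathbf Z\}. \tag{14}$$

Its three terms represent the three terms of (8). Indeed, the rules $\operatorname{vec}\{\mathbf A\mathbf X\mathbf A^\top\}=(\mathbf A\otimes\mathbf A)\operatorname{vec}\{\mathbf X\}$ and $\operatorname{tr}\{\mathbf R\mathbf X\}=\operatorname{vec}^\top\{\mathbf R\}\operatorname{vec}\{\mathbf X\}$ give, for every $\mathbf X$,

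$$\operatorname{vec}^\top\{\mathcal G(\mathbf X)\}=\operatorname{vec}^\top\{\mathbf X\}\mathbf F. \tag{15}$$

Hence, (7) is the weighted variance relation

$$E[\|\mathbf d_n\|_{\mathbf s}^2]=E[\|\mathbf d_{n-1}\|_{\mathbf F\mathbf s}^2]+\mu^2\sigma^2\operatorname{vec}^\top\{\mathbf Z\}\mathbf s. \tag{16}$$

Iterating it yields

$$E[\|\mathbf d_n\|_{\mathbf s}^2]=E[\|\mathbf d_0\|_{\mathbf F^n\mathbf s}^2]+\mu^2\sigma^2\operatorname{vec}^\top\{\mathbf Z\}\sum_{i=0}^{n-1}\mathbf F^i\mathbf s. \tag{17}$$

For $\mathbf s=\mathbf j$, this is the instantaneous MSD, and the difference of two consecutive values gives

$$E[\|\mathbf d_n\|^2]=E[\|\mathbf d_{n-1}\|^2]-E\big[\|\mathbf d_0\|^2_{\mathbf F^{n-1}(\mathbf I_{L^2}-\mathbf F)\mathbf j}\big]+\mu^2\sigma^2\operatorname{vec}^\top\{\mathbf Z\}\mathbf F^{n-1}\mathbf j. \tag{18}$$

This proves part 2.

### C. Steady-state MSD

Since $\mathcal G^n\to0$, (15) gives $\mathbf F^n\to\mathbf 0$, so $\mathbf I_{L^2}-\mathbf F$ is invertible. In vector form, (11) is $\operatorname{vec}^\top\{\mathbf W\}(\mathbf I_{L^2}-\mathbf F)=\mu(2-\gamma)\operatorname{vec}^\top\{\mathbf Z\}$, or

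$$\mu^2\operatorname{vec}^\top\{\mathbf Z\}(\mathbf I_{L^2}-\mathbf F)^{-1}=\frac{\mu}{2-\gamma}\operatorname{vec}^\top\{\mathbf W\}. \tag{19}$$

Together with (13), this gives, for every $\mathbf s=\operatorname{vec}\{\mathbf S\}$,

$$\lim_{n\to\infty}E[\|\mathbf d_n\|_{\mathbf s}^2]=\mu^2\sigma^2\operatorname{vec}^\top\{\mathbf Z\}(\mathbf I_{L^2}-\mathbf F)^{-1}\mathbf s=\frac{\mu\sigma^2}{2-\gamma}\operatorname{tr}\{\mathbf W\mathbf S\}. \tag{20}$$

Take $\mathbf S=\mathbf I_L$ and note that $\operatorname{tr}\{\mathbf W\}=\sum_i(1-\mu\lambda_i)^{-1}=L-K+\gamma$. The steady-state MSD is then

$$\lim_{n\to\infty}E[\|\mathbf d_n\|^2]=\mu^2\sigma^2\operatorname{vec}^\top\{\mathbf Z\}(\mathbf I_{L^2}-\mathbf F)^{-1}\mathbf j=\mu\sigma^2\,\frac{L-K+\gamma}{2-\gamma}. \tag{21}$$

This proves part 3 and evaluates the formula without a matrix inversion.

### D. Steady-state misadjustment

The optimal filter has mean-square error $\sigma^2$. When $\sigma^2>0$, the misadjustment is defined by $\zeta=\lim_{n\to\infty}(E[\epsilon_n^2]-\sigma^2)/\sigma^2$. By (5), the numerator equals $E[\mathbf d_{n-1}^\top\mathbf R\mathbf d_{n-1}]$. With $\mathbf S=\mathbf R$, the middle expression in (20) gives

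$$\zeta=\mu^2\operatorname{vec}^\top\{\mathbf Z\}(\mathbf I_{L^2}-\mathbf F)^{-1}\operatorname{vec}\{\mathbf R\}, \tag{22}$$

and the last expression gives

$$\zeta=\frac{\gamma}{2-\gamma}=\frac{\sum_{i=1}^{L-K}\frac{\mu\lambda_i}{1-\mu\lambda_i}}{2-\sum_{i=1}^{L-K}\frac{\mu\lambda_i}{1-\mu\lambda_i}}. \tag{23}$$

This proves part 4 and completes the proof.

## IV. Example

Simulations confirming the formulas are reported in [4], so we give only an example that can be checked by hand. Let $L=3$, $K=1$,

$$\mathbf C=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad \mathbf R=\begin{bmatrix}2&0&1\\0&1&0\\1&0&2\end{bmatrix},$$

so that $\mathbf Z=\operatorname{diag}\{2,1,0\}$. The range (10) is $\mu<2/7\approx0.286$, whereas (9) allows $\mu<(9-\sqrt{17})/16\approx0.305$.

For $\mu=1/4$, we have $\mathbf W=\operatorname{diag}\{2,4/3,0\}$ and $\gamma=4/3$. Direct substitution into (8) gives

$$\mathcal G(\mathbf W)=\operatorname{diag}\{5/3,\,7/6,\,0\}=\mathbf W-\mathbf Z/6,$$

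in agreement with (11). One may take $\rho=7/8$ in (12). The steady-state MSD is $5\sigma^2/4$, and the misadjustment is $2$.

## V. Conclusion

We proved the mean-square results of [4] under their original assumptions from one second-moment recursion and one identity. The matrix $(\mathbf I_L-\mu\mathbf Z)^{-1}\mathbf P$ certifies the convergence of the recursion and is proportional to its limit. The same identity supplies the invertibility needed by the steady-state formulas and the equality of the two misadjustment expressions. The argument holds under (9), which has the form of the exact stability condition for the unconstrained LMS algorithm [5], [6], [9].
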